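# Quantile Smoothing Splines That Choose Their Own Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile smoothing splines solve

$$\min_{g\in\mathcal G}\ \sum\rho_\tau(y_i-g(x_i))+\lambda J(g),$$

where $J$ is a roughness norm and $\lambda$ is ordinarily selected from the responses. We study a *critical* $\lambda$ computed from the design and $n$ coin tosses alone. Suppose the data are i.i.d., the error density is bounded above and below near the quantile, and prediction error is measured in truncated squared loss.

For every design distribution and every norm that dominates the supremum norm, we prove an oracle inequality. It bounds the risk by that of least squares on the best ball of $J$, averaged over larger noise levels, plus a remainder proportional to the radius times $(\log n/n)^{1/2}$. For the median, a 2-uniformly smooth norm with entropy exponent $\zeta>2$, and a target of finite norm, the risk is $O(n^{-4/(3\zeta+2)})$. This improves the usual bound $n^{-1/\zeta}$.

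We then penalize the $L_p$ norm of $(-\nabla^2)^{s/2}g$ on the $d$-torus, with $d/s<p\le\infty$ and $2s<d<4s$. The design is uniform or, for the median, has any density bounded above and below. The critical $\lambda$ attains the minimax rate $n^{-2\beta/(2\beta+d)}$ for every smoothness $\beta\le s$ and every radius, with no logarithmic loss. In this setting, multiplying $\lambda$ by a constant above one raises the worst-case risk at $\beta=s$ to at least order $n^{-s/d}$. Multiplying it by a constant below one makes the fitted values inconsistent in mean absolute error.

**Some Key Words:** Quantiles, Smoothing Splines, Bandwidth Choice, Pivotal Tuning, Duality, Non-Donsker Classes.

## 1. INTRODUCTION

Koenker and Ng (1992) proposed estimating a conditional quantile function by penalizing the check loss, $\rho_\tau(u)=(\tau-I(u<0))u$, with the $L_p$ norm of $g''$. They raised both the choice of $\lambda$ and the extension to several covariates. Koenker, Ng and Portnoy (1994) and Koenker and Mizera (2004) pursued these questions. Because the penalty is a norm, and not the square of one, both terms of the objective are homogeneous of degree one. Thus $\lambda$ does not carry the units of the response.

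The signs of the quantile errors are also coin tosses, whatever the error distribution. This makes it possible to set $\lambda$ without looking at the responses, as in Loubes and van de Geer (2002), Belloni and Chernozhukov (2011) and Kato (2011). The usual prescription is a constant multiple, larger than one, of the dual norm of the scores. The available guarantees are of two kinds; see also Alquier, Cottet and Lecué (2019). One is the "slow rate" $\lambda J(g_0)/n$. The other improves on it by using sparsity and the corners of a norm such as $l_1$. When the unit ball has entropy exponent $\zeta>2$, the slow rate is $n^{-1/\zeta}$, the suboptimal rate of Birgé and Massart (1993).

What happens when the multiple is one? We will show that the fit can then select its own amount of smoothing, even if the norm has no corners.

The mechanism is easiest to see for a Hilbert norm. If $S$ represents the scores and $\lambda=\|S\|$, then on the sphere $\|g\|=\Delta$,

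$$\lambda\|g\|-\langle S,g\rangle=\frac{\lambda}{2\Delta}\,\Big\|g-\frac{\Delta S}{\|S\|}\Big\|^2 .$$

This is a quadratic penalty whose weight $\lambda/2\Delta$ the fit is free to choose. In a large class $S$ is mostly fine-scale noise, so moving along it changes predictions very little. The minimization over $\Delta$ then trades bias against variance.

The effect resembles the discrepancy principle, studied for a known noise level by Blanchard, Hoffmann and Reiß (2018). Here no noise level, error density or selection criterion is estimated.

### 1.1. The Critical Penalty

Let $(X_i,Y_i)$ be i.i.d., with $X_i$ taking values in an arbitrary measurable space. Write $Y_i=g_0(X_i)+\varepsilon_i$, where $P(\varepsilon<0\mid X)=P(\varepsilon\le0\mid X)=\tau\in(0,1)$. We assume that, for some positive $m,M,\gamma$ and for both signs,

$$m t^\gamma\le P(0<\pm\varepsilon<t\mid X)\le Mt^\gamma,\qquad 0<t\le1. \tag{1.1}$$

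A conditional density bounded away from zero and infinity near the quantile gives $\gamma=1$. Smaller $\gamma$ allows an unbounded density. The errors may be heteroscedastic and need have no moments. Our loss is the prediction error

$$L(g)=\int\min\{|g-g_0|^{1+\gamma},1\}\,dP_X .$$

Let $J$ be a norm on a linear space $\mathcal G$ of functions, with $\sup|g|\le\kappa J(g)$ for a known $\kappa$. Let $\hat g_\lambda$ be any minimizer of

$$\sum_{i=1}^n\rho_\tau(Y_i-g(X_i))+\lambda J(g). \tag{1.2}$$

We assume that minimizers exist and that suprema and selections are measurable. The scores $\psi_i=\tau-I(\varepsilon_i<0)$ have a known distribution and are independent of the design. Their dual norm is

$$N_n=\sup\Big\{\sum_{i=1}^n\psi_ig(X_i):J(g)\le1\Big\}.$$

**Definition.** Compute $N^*$ in the same way as $N_n$, using the observed design and independently simulated scores. Put $b_n=2\kappa(n\log n)^{1/2}$. The *critical penalty* $\hat\lambda$ is the smallest multiple of $b_n$ that is at least $N^*+2b_n$. We write $\hat g=\hat g_{\hat\lambda}$.

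The analysis uses one additional observation. In the rest of this section $N=N_{n+1}$, and sums run over $i\le n+1$. Define the *deficit* of $g$ by

$$D(g)=NJ(g)-\sum\psi_ig(X_i)\ \ge0 .$$

**Theorem 1.1.** Assume (1.1) and $n\ge3$. For every random $\tilde g\in\mathcal G$ determined by $(X_i,\psi_i)_{i\le n+1}$,

$$EL(\hat g)\le C\,E\Big[\frac1n\sum|\tilde g(X_i)-g_0(X_i)|^{1+\gamma}+\frac{D(\tilde g)}n+\kappa J(\tilde g)\sqrt{\frac{\log n}n}\,\Big]+\frac Cn , \tag{1.3}$$

where $C$ depends only on $\tau,m,M,\gamma$.

**Proof.** Changing one pair $(X_i,\psi_i)$ changes $N_n$ by at most $2\kappa$, and $|N-N_n|\le\kappa$. By the bounded differences inequality, each of the events $|N^*-EN_n|>b_n$ and $|N-EN_n|>b_n$ has probability at most $2/n$.

Off the first event, $\hat\lambda$ is one of at most four fixed numbers in $[EN_n+b_n,EN_n+4b_n]$. Since $0\le L\le1$, it suffices to prove (1.3) for each such fixed $\lambda$. Off the second event we have

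$$0\le\lambda-N\le5b_n. \tag{1.4}$$

Consider (1.2) for all $n+1$ observations. Since $\rho_\tau(u)=\max_{\tau-1\le a\le\tau}au$, the minimax theorem shows that its value is

$$\max\Big\{\sum a_iY_i:\ a\in[\tau-1,\tau]^{n+1},\ \ \sum a_ig(X_i)\le\lambda J(g)\ \text{ for all } g\in\mathcal G\Big\}. \tag{1.5}$$

Let $a$ solve (1.5), and put

$$T=\sum\varepsilon_i(\psi_i-a_i)=\sum|\varepsilon_i|\,|\psi_i-a_i| .$$

We bound $T$ from below by prediction errors and from above by the deficit.

Let $g_i$ be the fit that omits observation $i$. Omitting an observation cannot increase the optimal value, so

$$\sum_ja_jY_j\ \ge\ \sum_{j\ne i}\rho_\tau(Y_j-g_i(X_j))+\lambda J(g_i)\ \ge\ \sum_{j\ne i}a_j(Y_j-g_i(X_j))+\sum_ja_jg_i(X_j).$$

Hence $a_i(Y_i-g_i(X_i))\ge0$. If $Y_i$ lies strictly between $g_0(X_i)$ and $g_i(X_i)$, it follows that $a_i\psi_i\le0$. Therefore

$$T\ge\min(\tau,1-\tau)\sum e_i,$$

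where $e_i=\min(|\varepsilon_i|,1)$ if $Y_i$ lies strictly between these two values, and $e_i=0$ otherwise.

Condition on $X_i$ and on the other observations, and set $t=\min\{|g_i(X_i)-g_0(X_i)|,1\}$. Choose $c$ with $Mc^\gamma=m/2$. By (1.1), the conditional probability that $e_i\ge ct$ is at least $mt^\gamma/2$. Thus

$$Ee_i\ge \tfrac12cm\,EL(\hat g_\lambda). \tag{1.6}$$

For the upper bound, suppose that (1.4) holds. Then $\psi$ is feasible in (1.5), so $\sum(a_i-\psi_i)Y_i\ge0$. With $u_i=\tilde g(X_i)-g_0(X_i)$,

$$T\le\sum(a_i-\psi_i)g_0(X_i)\le\lambda J(\tilde g)-\sum\psi_i\tilde g(X_i)+\sum|\psi_i-a_i|\,|u_i| .$$

Because $|\psi_i-a_i|\le1$, the last sum is at most $T/2+\sum(|u_i|-|\varepsilon_i|/2)_+$. Consequently

$$T\le2D(\tilde g)+10\,b_nJ(\tilde g)+\sum(2|u_i|-|\varepsilon_i|)_+ .$$

Given the design and the scores, $u_i$ is fixed. By (1.1), the conditional mean of the $i$th summand is at most $C|u_i|^{1+\gamma}$. On the event where (1.4) fails, use $\sum e_i\le n+1$. Taking expectations and applying (1.6) proves (1.3). □

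The link between dual variables and leave-one-out residuals is known. See Gibbs, Cherian and Candès (2025), where it is used to study coverage. Here it takes the place of the empirical process argument.

The choice $\tilde g=g_0$ recovers the slow rate, up to the remainder terms. The gain comes from letting $\tilde g$ depend on the scores, since a very rough $\tilde g$ can have a very small deficit.

### 1.2. Comparison with the Best Radius

Consider the artificial responses $g_0(X_i)+\sigma\psi_i$, and fit them by least squares subject to $J(g)\le\Delta$. The fitted vector is the projection onto the closure of the set of feasible vectors. Let $\mathcal R(\Delta,\sigma)$ be its expected mean squared error at the $n+1$ design points.

**Theorem 1.2.** If (1.1) holds with $\gamma=1$ and $n\ge3$, then

$$EL(\hat g)\le C\inf_{\Delta>0}\Big\{\int_1^\infty \mathcal R(\Delta,\sigma)\,\frac{d\sigma}{\sigma^2}+\kappa\Delta\sqrt{\frac{\log n}{n}}\,\Big\}+\frac Cn ,$$

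where $C$ depends only on $\tau,m,M$.

**Proof.** For $0\le t\le1$ let

$$F(t)=\inf_{J(g)\le\Delta}\Big\{\frac t2\sum(g(X_i)-g_0(X_i))^2+N\Delta-\sum\psi_ig(X_i)\Big\}.$$

This function is concave and Lipschitz, and $F(0)=0$ by the definition of $N$. For $t>0$, completing the square shows that the minimizing vector is the least squares fit with $\sigma=1/t$. Wherever $F'(t)$ exists, it is half the sum of squared errors of that fit. Hence

$$EF(1)=\frac{n+1}2\int_0^1\mathcal R(\Delta,1/t)\,dt=\frac{n+1}2\int_1^\infty \mathcal R(\Delta,\sigma)\,\frac{d\sigma}{\sigma^2}.$$

Apply Theorem 1.1 to a $\tilde g$ that comes within $1$ of attaining $F(1)$, noting that $NJ(\tilde g)\le N\Delta$. □

Suppose, for example, that some radius gives $\mathcal R(\Delta,\sigma)\le r^2\sigma^\nu$ for all $\sigma\ge1$, with $\nu<1$. Then the integral is at most $r^2/(1-\nu)$. Up to the remainder, the critical fit matches that radius without knowing it.

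### 1.3. Scope

For a fixed nonzero target, our bounds cannot fall below order $(\log n/n)^{1/2}$. They are therefore useful for classes that are too large to be Donsker. With second derivative penalties this means five or more covariates. We make no optimality claim for the univariate second derivative spline.

## 2. ASYMPTOTICS

We now construct functions $\tilde g$ that are close to $g_0$ and have small deficit. In the proofs we write $n$ for $n+1$, which affects only constants. For the bounded differences, Efron–Stein and Dudley inequalities, see Boucheron, Lugosi and Massart (2013).

### 2.1. Smooth Norms

Suppose that, for some $K$,

$$J(f+g)^2+J(f-g)^2\le2J(f)^2+2KJ(g)^2,\qquad f,g\in\mathcal G. \tag{2.1}$$

Suppose also that, for every $\eta>0$, the unit ball of $J$ can be covered by at most $\exp(K\eta^{-\zeta})$ balls of radius $\eta$ in the supremum norm.

**Theorem 2.1.** Under these two conditions with $\zeta>2$, let $\tau=1/2$ and let (1.1) hold with $\gamma=1$. For each $R$, uniformly over design distributions and over $J(g_0)\le R$,

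$$EL(\hat g)=O\big(n^{-4/(3\zeta+2)}\big).$$

**Proof.** For a class $\mathcal C$ write $S(\mathcal C)=\sup_{g\in\mathcal C}n^{-1}\sum\psi_ig(X_i)$. Let $\mathcal B=\{J\le\Delta\}$, let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal B$, and put

$$\mathcal C_z=\{g-z:g\in\mathcal B,\ \|g-z\|_\infty\le\eta\},\qquad \omega=n^{-1/2}\eta\,(\Delta/\eta)^{\zeta/2}.$$

Then

$$N\Delta/n=S(\mathcal B)\le S(\mathcal N)+\max_{z\in\mathcal N}S(\mathcal C_z).$$

Since $\zeta>2$, Dudley's inequality gives $ES(\mathcal N)\le C\omega$. Each $S(\mathcal C_z)$ has differences bounded by $\eta/n$, so

$$E\max_{z\in\mathcal N}\{S(\mathcal C_z)-ES(\mathcal C_z)\}\le C\omega .$$

The scores are symmetric and $\mathcal C_{-z}=-\mathcal C_z$, so $ES(\mathcal C_{-z})=ES(\mathcal C_z)$. By convexity, $\frac12(\mathcal C_z+\mathcal C_{-z})\subset\mathcal C_0$. It follows that $ES(\mathcal C_z)\le ES(\mathcal C_0)$, and hence

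$$E\{N\Delta/n-S(\mathcal C_0)\}\le C\omega. \tag{2.2}$$

Taking $\Delta=1$ and $\eta=n^{-1/\zeta}$ shows in particular that $EN/n\le Cn^{-1/\zeta}$.

Let $v\in\mathcal C_0$ attain $S(\mathcal C_0)$ to within $1/n$, and set $\tilde g=g_0+v$. Deficits are nonnegative, so (2.1) gives

$$D(\tilde g)\le D(v+g_0)+D(v-g_0)\le2\Big(N\Delta-\sum\psi_iv(X_i)\Big)+\frac{KNR^2}{\Delta}.$$

Theorem 1.1 and (2.2) now yield

$$EL(\hat g)\le C\Big\{\eta^2+\omega+\frac{n^{-1/\zeta}R^2}{\Delta}+(\Delta+R)\sqrt{\frac{\log n}n}+\frac1n\Big\}.$$

Choose $\eta^2=n^{-4/(3\zeta+2)}$ and $\Delta=n^{-1/\zeta}\eta^{-2}$, which tends to infinity. Then $\omega=\eta^2$. The fourth term is negligible because $\Delta n^{-1/2}=\omega(\eta/\Delta)^{\zeta/2-1}$. □

As an example, take $J(g)^p=\sum_{|k|\le2}\int|\partial^kg|^p$ on $[0,1]^d$, with $d\ge5$ and $d/2<p<\infty$. Condition (2.1) holds with $K=p-1$ (Ball, Carlen and Lieb, 1994), and $\zeta=d/2$ (Birman and Solomjak, 1967). For every design distribution, the critical median spline has risk $O(n^{-8/(3d+4)})$, compared with the slow rate $n^{-2/d}$.

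The use of covering and concentration in (2.2) is related to the variance bound of Kur, Putterman and Rakhlin (2023).

### 2.2. The $L_p$ and $L_\infty$ Laplacian Penalties

An explicit construction gives optimal rates. Let $X$ take values in the torus $(\mathbf R/\mathbf Z)^d$, and let $|x|$ denote distance from the origin. Fix $0<s<d/2$ and $d/s<p\le\infty$, and put

$$\frac1p+\frac1q=1,\qquad\alpha=\frac d{d-s},\qquad\delta_n=n^{-s/d}.$$

Then $1\le q<\alpha<2$ and $n^{1/\alpha}=n\delta_n$.

Let $G$ have Fourier coefficients $|2\pi k|^{-s}$ for $k\ne0$, and mean zero. On the fundamental cube,

$$G(x)=c_0|x|^{s-d}+H(x),$$

with $c_0>0$ and $H$ smooth (Stein and Weiss, 1971, Chapter VII, Theorem 2.17). In particular $G\in L_q$.

Let $\mathcal G$ consist of the functions $g=\text{const}+G*w$, with $w\in L_p$ and $\int w=0$. For such $g$ we have $w=\Lambda g$, where $\Lambda=(-\nabla^2)^{s/2}$. We take

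$$J(g)=\max\Big\{\|\Lambda g\|_p,\ \Big|\int g\Big|\Big\}. \tag{2.3}$$

The second entry serves only to make $J$ a norm. We may use $\kappa=1+\|G\|_q$, and (1.2) has a solution by weak-\* compactness. When $s=2$, the Laplacian plays the part of $g''$.

Assume that the design density is bounded away from zero and infinity, and that **either the design is uniform or $\tau=1/2$**.

**Definition.** For $0<\beta\le s$, the class $\mathcal W(\beta,R)$ consists of those $g_0$ for which every $h\in(0,1]$ admits a $g_h\in\mathcal G$ with

$$\|g_h-g_0\|_2\le Rh^\beta,\qquad J(g_h)\le Rh^{\beta-s}.$$

For $\beta=s$ this class contains $\{J\le R\}$. For $\beta<s$, smooth truncation of the Fourier series shows that it contains a Hölder ball of order $\beta$ with radius proportional to $R$.

**Theorem 2.2.** Assume (1.1) and the conditions of this subsection. The following bounds hold uniformly over $g_0\in\mathcal W(\beta,R)$.

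(i) If $2s<d<4s$ and $0<\gamma\le1$, then for all sufficiently large $n$,

$$EL(\hat g)\le C\,(R^dn^{-\beta})^{(1+\gamma)/(2\beta\gamma+d)},$$

where $C$ does not depend on $R$.

(ii) If $d>4s$ and $\gamma=1$, then $EL(\hat g)=O\big(n^{-4\beta s/(d(\beta+2s))}\big)$. For $d=4s$ and $\gamma=1$, the same bound holds with an additional factor $\log n$.

**Proof.** For $n^{-1/d}\le h\le\sqrt d$, put

$$\ell=n^{1/d}h,\qquad\Gamma_h(x)=|x|^{s-d}I(|x|\le h),\qquad V(\ell)=1+\int_1^\ell r^{4s-d-1}dr,$$

$$W_i(x)=\psi_iG(x-X_i)I(|x-X_i|\le h),\qquad Z_h(x)=n^{-1/\alpha}\sum W_i(x).$$

Then $|W_i(x)|\le C\,\Gamma_h(x-X_i)$. Write $Z=Z_{\sqrt d}$ for the untruncated field. All constants below are uniform in $x$, $h$ and large $n$.

*Step 1. The distribution of the field.* We claim that

$$E|Z_h(x)|^q\le C, \tag{2.4}$$

$$\sup_vP(|W_1(x)+\dots+W_k(x)-v|\le t)\le Ct(k+1)^{-1/\alpha}\quad\text{for } t\ge h^{s-d}, \tag{2.5}$$

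$$P(Z_h(x)\in I)\ge c|I|\quad\text{for intervals } I \text{ in any fixed bounded set}. \tag{2.6}$$

For (2.4), split the sum according to whether $|x-X_i|>n^{-1/d}$. The distant points contribute a centered variable with variance at most

$$Cn^{1-2/\alpha}\int_{|z|>n^{-1/d}}|z|^{2s-2d}dz\le C .$$

For the near points, use the inequality $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$ for independent centered summands (von Bahr and Esseen, 1965). It gives the bound

$$Cn^{1-q/\alpha}\int_{|z|\le n^{-1/d}}|z|^{q(s-d)}dz\le C .$$

For (2.5), let $\Phi$ be the characteristic function of $W_1(x)$, and take $0<u\le ch^{d-s}$ with $c$ small. The form of $G$ gives $P(2\le uW_1\le3)\ge c'u^\alpha$, since this event contains a positive score on an annulus of radius comparable to $u^{1/(d-s)}$. Markov's inequality gives $P(|uW_2|\le1)\ge1/2$. Hence

$$1-|\Phi(u)|^2=E\{1-\cos u(W_1-W_2)\}\ge c''u^\alpha .$$

Esseen's inequality (Petrov, 1995, Chapter 1) bounds the left side of (2.5) by $Ct\int_{|u|\le c/t}|\Phi(u)|^kdu$. This proves the claim for $k\ge1$, and the case $k=0$ is trivial.

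For (2.6), note that with probability bounded below exactly two design points lie within $n^{-1/d}$ of $x$ and have scores of opposite signs. Condition on this event and on their indices. The other points contribute an independent centered variable of bounded variance. The two near points contribute $\tau Q_1-(1-\tau)Q_2$, where

$$Q_j=c_0|z_j|^{s-d}+n^{-1/\alpha}H(n^{-1/d}z_j)$$

and the $z_j$ are independent, with densities bounded below on the unit ball. In polar coordinates one sees that each $Q_j$ has a density bounded below on compact subsets of $(2c_0,\infty)$. Their weighted difference therefore has a density bounded below on every compact set, and (2.6) follows.

Now let $\phi(v)=|v|^{q-1}\operatorname{sgn}v$. When $q=1$, we allow $\phi(0)$ to be any number in $[-1,1]$. Put

$$\operatorname{osc}(v,t)=\phi(v+t)-\phi(v-t)\le Ct^{q-1}.$$

The function $\phi$ is the sum of a bounded monotone function and a Lipschitz function. Integrating (2.5) against the Stieltjes measure of the former gives, for $k\le n$ and $t\ge h^{s-d}$,

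$$\sup_vE\operatorname{osc}\Big(v+n^{-1/\alpha}\sum_{i\le k}W_i(x),\ n^{-1/\alpha}t\Big)\le Ct(k+1)^{-1/\alpha}. \tag{2.7}$$

*Step 2. The comparison function.* Fix $f\in\mathcal G$ and $\Delta>0$ with $J(f)\le\Delta/2$, and let $A=\Lambda f/\Delta$. Choose a nonrandom level $\theta(x)$ such that

$$w(x)=\phi(Z_h(x)-\theta(x))\quad\text{satisfies}\quad Ew(x)=A(x).$$

For $q>1$ this is possible by continuity. For $q=1$ we have $|A|\le1/2$, and we take $\theta(x)$ to be the appropriate quantile, adjusting $\phi(0)$ if there is an atom.

Let $\theta_*$ be the level corresponding to $A(x)=0$. It can be taken independent of $x$: by stationarity if the design is uniform, and equal to zero by symmetry if $\tau=1/2$. This is the only use of that assumption.

Where $|A(x)|\le1/2$, (2.4) shows that $\theta(x)$ and $\theta_*$ are bounded. Moreover $|\theta(x)-\theta_*|\le C|A(x)|$. For $q=1$ this follows from (2.6). For $q>1$ it follows from (2.4) and the positive lower bound for $\phi'$ on bounded sets.

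Where $|A(x)|>1/2$, we must have $q>1$. Then

$$|A(x)+\phi(\theta(x))|\le CE|Z_h(x)|^{q-1}\le C,$$

so $|\theta(x)|^q\le C|A(x)|^p$. Write $\chi(t)=\min(t^2,|t|^q)$. Since $p>2$, the two cases together give

$$\int\chi(\theta(x)-\theta_*)\,dx\le C\,J(f)^2/\Delta^2,\qquad E\|w\|_p^2\le C. \tag{2.8}$$

Define $\tilde g=\int f+\Delta\,G*w$, and put $\bar w=\int w$. Then

$$\Lambda\tilde g=\Delta(w-\bar w),\qquad\tilde g-f=\Delta\,G*(w-Ew),\qquad EJ(\tilde g)^2\le C\Delta^2 .$$

*Step 3. The distance from $f$.* We show that

$$E(\tilde g(X_i)-f(X_i))^2\le C\Delta^2\delta_n^2V(\ell). \tag{2.9}$$

Let $w^{(i)}$ be $w$ with the term $W_i$ deleted. Let $\mathcal F_i$ be generated by the first $i$ pairs $(X_j,\psi_j)$. The martingale differences of $w(x)$ are

$$\xi_i(x)=E[w(x)-w^{(i)}(x)\mid\mathcal F_i]-E[w(x)-w^{(i)}(x)\mid\mathcal F_{i-1}].$$

Either $W_i(x)=0$ or $\Gamma_h(x-X_i)\ge h^{s-d}$, so (2.7) applies. Also $E\Gamma_h(x-X_i)\le Ch^s$. Apply (2.7) first to the last $n-i$ terms, and then to all terms other than the $i$th. This gives

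$$|\xi_i(x)|\le C(n-i+1)^{-1/\alpha}\{\Gamma_h(x-X_i)+h^s\},$$

$$E\big[\,|\xi_i(y)|\ \big|\ X_i,\psi_i\big]\le Cn^{-1/\alpha}\{\Gamma_h(y-X_i)+h^s\}.$$

Multiply these bounds, take expectations, and sum over $i$. Since $\alpha>1$,

$$|\operatorname{Cov}(w(x),w(y))|\le Cn^{1-2/\alpha}\{(\Gamma_h*\Gamma_h)(x-y)+h^{2s}\}.$$

Because $2s<d$, we have $(\Gamma_h*\Gamma_h)(z)\le C|z|^{2s-d}I(|z|\le2h)$. Also $\operatorname{Var}w(x)\le C$, by (2.4) and the bound on $\operatorname{osc}$. Thus, with $r=n^{1/d}|x-y|$,

$$|\operatorname{Cov}(w(x),w(y))|\le C\{\min(1,r^{2s-d})I(r\le2\ell)+\ell^{2s}/n\}. \tag{2.10}$$

Since $E\bar w=0$, integration gives

$$E\bar w^2\le C\ell^{2s}/n\le C/(n\delta_n^2). \tag{2.11}$$

The proof of (2.10) applies equally to $w^{(i)}$. Using $(|G|*|G|)(z)\le C|z|^{2s-d}$, we obtain for every $z$

$$\operatorname{Var}\{(G*w^{(i)})(z)\}\le C\delta_n^2\int_0^{2\ell}r^{2s-1}\min(1,r^{2s-d})\,dr+C\frac{\ell^{2s}}n\le C\delta_n^2V(\ell).$$

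Here we used $\ell^{2s}/n=\delta_n^2\ell^{4s-d}h^{d-2s}$. By independence, the same bound holds for the second moment of $G*(w^{(i)}-Ew^{(i)})$ at $X_i$. By (2.7), $|Ew-Ew^{(i)}|\le C\ell^s/n$, and the square of this is also at most $C\delta_n^2V(\ell)$.

It remains to bound $G*(w-w^{(i)})$ at $X_i$. Condition on $(X_i,\psi_i)$, and put $r=n^{1/d}|x-X_i|$. For $r\le1$, the difference $w(x)-w^{(i)}(x)$ is at most $Cr^{(s-d)(q-1)}$ in absolute value. For $1<r\le\ell$ it is bounded, so by (2.7) its second moment is at most $Cr^{s-d}$. For $r>\ell$ it vanishes.

Minkowski's inequality therefore bounds the root mean square of the convolution by

$$C\delta_n\Big\{\int_0^1r^{s-1+(s-d)(q-1)}dr+\int_1^\ell r^{(3s-d)/2-1}dr\Big\}\le C\delta_nV(\ell)^{1/2}.$$

The first integral is finite because $q<\alpha$, and the second is bounded by the Cauchy–Schwarz inequality. This proves (2.9).

*Step 4. The deficit.* Put $U=Z-\theta_*$. For every $g\in\mathcal G$,

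$$\sum\psi_ig(X_i)=\Big(\int g\Big)\sum\psi_i+n\delta_n\int U\,\Lambda g . \tag{2.12}$$

Hence $N\le n\delta_n\|U\|_q+|\sum\psi_i|$. With $t_0=|\int f|/\Delta\le1/2$, it follows that

$$D(\tilde g)\le n\delta_n\Delta\Big\{\|U\|_q\max(\|w\|_p,t_0)-\int Uw+2|\bar w|\,\|U\|_q\Big\}+2J(\tilde g)\Big|\sum\psi_i\Big| .$$

By (2.4) and the Efron–Stein inequality, $E\|U\|_q^2\le C$. In view of (2.11), the terms containing $\bar w$ and $\sum\psi_i$ contribute at most $C\Delta\sqrt n$ to $ED(\tilde g)$.

By Young's inequality, the rest of the expression in braces is at most $t_0^2+\int B$, where

$$B=|U|^q/q+|w|^p/p-Uw .$$

The middle term is omitted when $p=\infty$.

Fix $x$ and write $U_h=Z_h-\theta$. Since $w=\phi(U_h)$, convexity gives

$$B=\frac{|U|^q-|U_h|^q}{q}-\phi(U_h)(U-U_h)\le|U-U_h|\operatorname{osc}(U,|U-U_h|).$$

Decompose $U-U_h=T_0+T_1+T_2$. Here $T_0=\theta(x)-\theta_*$, and $T_1,T_2$ are the contributions to $Z-Z_h$ from the two halves of the sample. Since $t\operatorname{osc}(U,t)$ increases with $t$,

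$$B\le\sum_{j=0}^23|T_j|\operatorname{osc}(U,3|T_j|).$$

For each $j$, one half of the sample is independent of $T_j$. Apply (2.7), without truncation, to that half. The conditional mean of $\operatorname{osc}(U,t)$ is then at most $C\min(t+n^{-1/\alpha},t^{q-1})$. Hence

$$EB\le C\sum_jE\chi(T_j)+Cn^{-2/\alpha}.$$

For $j=1,2$ we have $ET_j^2\le Cn^{1-2/\alpha}h^{2s-d}=C\ell^{2s-d}$. Together with (2.8), this gives

$$E\int B\le C\{\ell^{2s-d}+J(f)^2/\Delta^2\}, \tag{2.13}$$

and therefore

$$ED(\tilde g)/n\le C\{\Delta\delta_n\ell^{2s-d}+\delta_nJ(f)^2/\Delta+\Delta n^{-1/2}\}. \tag{2.14}$$

*Step 5. The choice of $h$ and $\Delta$.* Take $f=g_h$ and $\Delta\ge2Rh^{\beta-s}$. Theorem 1.1, (2.9), (2.14) and Jensen's inequality bound $EL(\hat g)$ by a constant times

$$\{R^2h^{2\beta}+\Delta^2\delta_n^2V(\ell)\}^{\frac{1+\gamma}2}+\Delta\delta_n\ell^{2s-d}+\frac{\delta_nR^2h^{2\beta-2s}}\Delta+\Delta\sqrt{\frac{\log n}n}+\frac1n . \tag{2.15}$$

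Note that $\delta_nh^{-s}=\ell^{-s}$.

In case (i), $V(\ell)\le C\ell^{4s-d}$. Choose

$$h=(nR^{2\gamma})^{-1/(2\beta\gamma+d)},\qquad\Delta=2Rh^{\beta-s}\ell^{d/2-s}.$$

For large $n$ these are admissible, and $\ell^{-d/2}=(Rh^\beta)^\gamma$. Each of the first three terms of (2.15) is at most $C(Rh^\beta)^{1+\gamma}$. The fourth equals $(Rh^\beta)^{1+\gamma}$ times

$$2(n^{1/d}h^2)^{d/2-s}(\log n)^{1/2},$$

which tends to zero because $2\beta\gamma<d$. The last term is negligible. This proves (i).

In case (ii), choose $h=\delta_n^{2/(\beta+2s)}$ and $\Delta=\delta_nh^{-2s}$. These are admissible for large $n$, because $h^{\beta+s}=o(\delta_n)$. Now $\Delta\delta_n=\ell^{-2s}=h^\beta$, so the first three terms are $O(h^{2\beta}V(\ell))$. Since $n^{-1/2}\le\delta_n^2$, the fourth is at most $h^\beta\delta_n(\log n)^{1/2}=o(h^{2\beta})$. Finally, $V$ is bounded for $d>4s$ and is $O(\log n)$ for $d=4s$. □

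For $\gamma=1$, part (i) gives $R^{2d/(2\beta+d)}n^{-2\beta/(2\beta+d)}$. This is the minimax order. The lower bound of Stone (1982), built from disjoint smooth bumps, applies to these classes already with Gaussian errors. For the ordinary Laplacian, part (i) covers $d=5,6,7$, and it includes the $L_\infty$ penalty.

The quantities $h$ and $\Delta$ occur only in the proof. The estimator uses no sieve, and the same $\hat\lambda$ serves for every $\beta$, $R$ and $\gamma$ in the theorem.

For the graph Laplacian, where $s=1$, a change of behavior at $d=4$ appears in Sadhanala, Wang and Tibshirani (2016) and Green, Balakrishnan and Tibshirani (2021). The latter paper also obtains the exponent $4/(3d)$. Those results concern linear least squares smoothers whose penalty is set from the known smoothness and radius.

## 3. SHARPNESS

In the setting of Section 2.2, $\hat\lambda/EN_n\to1$ in probability, by the first assertion below. We show that the limit cannot be replaced by any other constant.

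**Theorem 3.** Assume the conditions of Section 2.2, and (1.1) with $\gamma=1$. Then $EN_n\asymp n^{1-s/d}$. For every fixed $\mu\in(0,1)$ there is a $c>0$ such that the following hold for large $n$ and nonrandom $\lambda>0$.

(i) If $\lambda\ge(1+\mu)EN_n$, then $\sup_{J(g_0)\le1}EL(\hat g_\lambda)\ge c\,n^{-s/d}$.

(ii) If $\lambda\le(1-\mu)EN_n$ and $g_0=0$, then $E\,n^{-1}\sum|\hat g_\lambda(X_i)|\ge c$.

**Proof.** Write $N=N_n$. We use $\operatorname{Var}N\le Cn$ and the elementary bounds

$$0\le\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i)+\psi_iu\le(|u|-|\varepsilon_i|)_+ . \tag{3.1}$$

The upper bound $EN\le Cn\delta_n$ follows from (2.12). For the lower bound, take $\tilde g$ from Step 2 with $f=0$ and $\ell$ a large constant. We have $Uw\ge|U|^q/q-B$, and (2.5) gives $E|U(x)|^q\ge c$. By (2.11)–(2.13),

$$E\sum\psi_i\tilde g(X_i)\ge c\,n\delta_n\Delta, \tag{3.2}$$

with $c$ independent of large $\ell$. The left side is at most $E[NJ(\tilde g)]\le C\Delta(EN+\sqrt n)$. Since $\sqrt n=o(n\delta_n)$, it follows that $EN\ge cn\delta_n$.

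For (i), let $g_0(x)=r\cos(2\pi kx_1)$ with $r=(2\pi k)^{-s}$, so that $J(g_0)\le1$. Compare $\hat g_\lambda$ with the zero function in (1.2), and use (3.1). This gives

$$(\lambda-N)J(\hat g_\lambda)\le\sum(|g_0(X_i)|-|\varepsilon_i|)_+ .$$

The right side has mean at most $Cnr^2$, while $\lambda-N\ge c\mu n\delta_n$ with probability tending to one.

Choose the integer $k$ so that $r^2$ is asymptotic to a sufficiently small multiple of $\delta_n$. With probability at least $1/2$ we then have $J(\hat g_\lambda)\le\min\{1/4,1/(2\kappa)\}$. On this event $|\hat g_\lambda-g_0|\le1$, and

$$\int(g_0-\hat g_\lambda)\cos(2\pi kx_1)\,dx\ge r/2-rJ(\hat g_\lambda)\ge r/4 .$$

Thus $L(\hat g_\lambda)\ge cr^2$, which proves (i).

For (ii), compare $\hat g_\lambda$ with the function $\tilde g$ in (3.2). Since $\rho_\tau$ is 1-Lipschitz, (3.1) gives

$$\sum|\hat g_\lambda(X_i)|\ge\sum\psi_i\tilde g(X_i)-\lambda J(\tilde g)-\sum(|\tilde g(X_i)|-|\varepsilon_i|)_+ .$$

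Moreover

$$\lambda\,EJ(\tilde g)\le(1-\mu)\,E\Big[\sum\psi_i\tilde g(X_i)+D(\tilde g)\Big]+C\Delta\sqrt n .$$

Take $\Delta=t/\delta_n$. By (3.2), (2.14) and (2.9),

$$E\,n^{-1}\sum|\hat g_\lambda(X_i)|\ge c\mu t-Ct\ell^{2s-d}-Ct^2V(\ell)-o(1).$$

Choosing first $\ell$ large and then $t$ small makes the right side positive and bounded away from zero. □

Part (i) shows that the slow rate is a real limitation of the customary rule with a multiple larger than one. For the penalty (2.3) with $\gamma=1$, removing that multiple improves the worst-case risk over $\{J\le1\}$ by a power of $n$ whenever $d>2s$.
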